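# Learning with Fenchel-Young Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

Fenchel-Young losses supply a convex loss for every link function that is the gradient of a convex function. Fitzpatrick losses show that a link can have other convex losses, and their definition extends to every maximal monotone link. Which links can be learned by *some* convex loss when the targets are noisy? We answer this question for all continuous links in all dimensions. At any positive noise level, a link can be learned to arbitrary accuracy if and only if it is a *Fenchel-Young cascade*: a linear image of the link is the gradient of a convex function, and the same holds recursively on the level sets of that image. Autoregressive links qualify, whereas some monotone links defeat every convex loss. We then let the link be chosen freely. Under robustness to large noise, convex losses with $k$ outputs have exactly the power of $k$ adaptive linear measurements of the conditional mean, and Fenchel-Young losses have exactly the power of $k$ non-adaptive ones.

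## 1 Introduction

A supervised model usually outputs a vector of scores, which a link function turns into a prediction. The scores are trained with a loss, preferably a convex one. When the link is the gradient of a convex function, the Fenchel-Young loss [2] is the standard choice. Rakotomandimby, Chancelier, De Lara and Blondel [1] showed that it is not the only choice. Using the Fitzpatrick function [3], they built tighter convex losses with the same link, and they called for a systematic study of such losses and their benefits.

Their notion of sharing a link is noiseless: the loss vanishes exactly when the prediction equals the target. In regression and in label proportion estimation, the link describes only the conditional mean of the target. What can arbitrary convex losses achieve in that setting that Fenchel-Young losses cannot?

We show that they gain exactly one ability. A convex loss can chain several Fenchel-Young losses, letting each stage depend on the outcome of the earlier ones. Our contributions are as follows.

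- We characterize the continuous links that convex losses can learn under noise (Theorem 1). The link need not be smooth, monotone or invertible.

- We apply the characterization to output layers. A layer that treats classes symmetrically is learnable only if it is a Fenchel-Young link. A monotone ReLU equilibrium layer is learnable exactly when the weights in each of its feedback components can be symmetrized.

- When the link is free, we determine the best risk of noise-robust convex losses with $k$ outputs, for every finite decision problem (Theorem 2). The main step simulates any such loss by $k$ adaptive linear measurements, with no increase in $k$.

- We deduce that convex losses can need exponentially fewer outputs than Fenchel-Young losses.

## 2 Background

### 2.1 Convex analysis

Norms are Euclidean, and $\triangle^m$ is the probability simplex. The **direction space** of a convex set $K$ is the span of $K-K$. We write $P_K$ for the orthogonal projection onto it. A vector $v$ is a **subgradient** of $\varphi\colon K\to\mathbb R$ at $\theta'$, written $v\in\partial\varphi(\theta')$, if
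$$\varphi(\theta)\ge\varphi(\theta')+\langle v,\theta-\theta'\rangle\qquad\forall\theta\in K.$$

Scores lie in a compact convex set $\Theta\subset\mathbb R^k$ and targets in $\mathbb R^m$. A **link** is a continuous map $\widehat y\colon\Theta\to\mathbb R^m$. A **convex loss** is a real-valued function $L(y,\theta)$ that is convex in $\theta$.

### 2.2 Fenchel-Young and Fitzpatrick losses

Up to a term that depends only on $y$, a **Fenchel-Young loss** has the form
$$L(y,\theta)=\varphi(\theta)-\langle T(y),\theta\rangle,$$
where $\varphi=\Omega^*$ is convex and $T$ encodes the target. When $T(y)=My$ is linear, the risk is minimized where $M\,\mathbb EY\in\partial\varphi(\theta)$, whatever the noise.

When $m=k$ and the link is a maximal monotone map on $\mathbb R^k$, its **Fitzpatrick loss** is
$$L_F(y,\theta)=\sup_{\theta'}\,\langle\widehat y(\theta')-y,\theta-\theta'\rangle .$$
It is convex in $\theta$, nonnegative (possibly infinite), and zero exactly when $y=\widehat y(\theta)$. The case of gradient links is the subject of [1].

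### 2.3 Consistency and number of outputs

Under regularity conditions, the losses that are exactly consistent for the mean are Bregman divergences [5, 6, 7]. The convexity of a given proper loss composed with a given smooth link is characterized in [9, 10]. Convex losses for scalar properties are constructed in [11]. Our question concerns the existence of any convex loss for a vector-valued link, allowing an arbitrarily small bias. This allowance changes the answer, since it is what admits cascades of more than one stage.

The number of outputs needed by consistent convex losses is studied in [12, 13]. Their lower bounds rest on the fact that a risk minimizer stays optimal along an affine set of distributions. We use the same fact in Lemma 4. Estimating statistics in sequence is known as conditional elicitation [14], and our recursion resembles facial reduction [15].

## 3 Fenchel-Young cascades

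### 3.1 Definition and properties

Fix a noise level $\sigma>0$. A finitely supported random target $Y$ is **admissible at** $\theta_0$ if
$$\mathbb EY=\widehat y(\theta_0),\qquad \mathbb E\|Y-\widehat y(\theta_0)\|^2\le\sigma^2 .$$
We measure prediction errors by $e(\theta,\theta_0)\coloneqq\|\widehat y(\theta)-\widehat y(\theta_0)\|^2$.

> **Definition 1** (Accurate loss). A loss $L$ is **$\delta$-accurate** if
> $$\mathbb E L(Y,\theta)\le\mathbb E L(Y,\theta_0)\quad\Longrightarrow\quad\mathbb E\,e(\theta,\theta_0)\le\delta$$
> for every finitely supported random triple $(\theta_0,\theta,Y)$ in which $Y$ is admissible at $\theta_0$, conditionally on $(\theta_0,\theta)$.

Here $\theta_0$ and $\theta$ are the scores of the true model and of a competitor on a random input. The definition asks that any model that fits at least as well as the truth have excess mean squared error at most $\delta$. Linear models already produce all such triples, by taking $x=(\theta_0,\theta)$ as the input.

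> **Definition 2** (Splits and cascades). Let $K\subseteq\Theta$ be compact and convex. A **split** of $K$ is a matrix $M\in\mathbb R^{k\times m}$, with range in the direction space of $K$, and a convex function $\varphi\colon K\to\mathbb R$, such that $M\widehat y$ is not constant on $K$ and
> $$M\widehat y(\theta)\in\partial\varphi(\theta)\qquad\forall\theta\in K.$$
> The **cells** of the split are the level sets of $M\widehat y$ in $K$.
>
> The link is a cascade of depth $0$ on $K$ if it is constant on $K$. It is a **cascade** of depth at most $h+1$ on $K$ if it is constant on $K$, or if $K$ has a split on each of whose cells it is a cascade of depth at most $h$.

Cells are compact and convex by Lemma 1, so the recursion makes sense. The Fenchel-Young loss $\varphi(\theta)-\langle My,\theta\rangle$ identifies the cell that contains the true score. The next split may depend arbitrarily on that cell.

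> **Theorem 1** (Links learnable by convex losses). For a continuous link $\widehat y$, the following are equivalent.
>
> 1. For some $\sigma>0$ and every $\delta>0$, there is a $\delta$-accurate convex loss.
> 2. For every $\sigma,\delta>0$, there is a continuous convex loss such that, for all $\theta,\theta_0\in\Theta$ and all $Y$ admissible at $\theta_0$,
> $$\mathbb E[L(Y,\theta)-L(Y,\theta_0)]\ge e(\theta,\theta_0)-\delta.\tag{1}$$
> 3. The link is a cascade on $\Theta$.
> 4. Every compact convex $K\subseteq\Theta$ on which $\widehat y$ is not constant has a split.
>
> The depth can then be taken at most $m$. If $\widehat y$ is injective, a fifth condition is equivalent to these.
>
> 5. For some $\sigma>0$ and every $\delta>0$, there is a continuous convex loss with the following property. For all compact convex $K\subseteq\Theta$, all $\theta_0\in K$ and all $Y$ admissible at $\theta_0$, every minimizer of $\mathbb EL(Y,\cdot)$ over $K$ lies within $\delta$ of $\theta_0$.

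The proof is in Appendix A.2. We call these links **learnable**. Learnability does not depend on the noise level, provided that it is positive.

The loss in (1) is built recursively. Given a split $(M,\varphi)$ of $K$, write $v=M\widehat y$ and set
$$L(y,\theta)=\max_{\theta'\in K}\Big\{N\big[\varphi(\theta')+\langle v(\theta'),\theta-\theta'\rangle\big]+\sum_j\chi_j(v(\theta'))\,L_j(\bar y,\theta)\Big\}-N\langle My,\theta\rangle.\tag{2}$$
The $L_j$ are losses for finitely many cells, $(\chi_j)$ is a partition of unity, $\bar y$ is a clipped target, and $N$ is large. Like a Fitzpatrick loss, (2) is a supremum over the graph of the link, and it is a Fenchel-Young loss with a target-dependent generator (compare [1, Proposition 7]).

### 3.2 Examples

**Autoregressive links.** Suppose that $m=k$ and that $\widehat y_i$ depends only on $\theta_1,\dots,\theta_i$ and is strictly increasing in $\theta_i$. Given $K$, let $i$ be the first coordinate that varies on $K$. On $K$, $\widehat y_i$ is then a strictly increasing function of $\theta_i$ alone, so $M=P_Ke_ie_i^\top$ gives a split. All these links are learnable, although they need not be monotone operators.

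**Symmetric output layers.** Symmetry between classes leaves room for only one stage.

> **Proposition 1** (Symmetric links). Let $\Theta$ be a centered ball in $\mathbb R^k$ or in its zero-sum hyperplane. Let $\widehat y\colon\Theta\to\triangle^k$ commute with permutations of the coordinates and satisfy $\theta_i>\theta_j\Rightarrow\widehat y_i(\theta)\ge\widehat y_j(\theta)$. Then $\widehat y$ is learnable if and only if there is a convex $\varphi$ with $\widehat y(\theta)\in\partial\varphi(\theta)$ for all $\theta\in\Theta$.

The proof is in Appendix A.3.

**Equilibrium layers.** Let $A\in\mathbb R^{k\times k}$ satisfy $\langle z,(I-A)z\rangle>0$ for all $z\ne0$. The monotone equilibrium layer [17] is the unique solution of
$$\widehat y(\theta)=\max\{\theta+A\widehat y(\theta),0\}.$$
This link is Lipschitz and maximal monotone.

> **Proposition 2** (Equilibrium links). Let $\Theta$ be a centered ball in $\mathbb R^k$, and consider the directed graph of the nonzero entries of $A$. The link is learnable if and only if, in each strongly connected component, there are weights $d_i>0$ with $d_iA_{ij}=d_jA_{ji}$. Otherwise, there is $c>0$ such that no convex loss is $c\sigma^2$-accurate, for any $\sigma\in(0,1]$.

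The proof is in Appendix A.4. Two units with $A_{12}=-A_{21}\neq0$ already fail. Without noise, the Fitzpatrick loss learns this link exactly. With any noise, no convex loss can remove the bias. The obstruction concerns convex losses specifically, since monotone links can also be fitted through variational inequalities [18].

**Flipped class labels.** The characterization also applies to classification.

> **Proposition 3** (Label noise). Let $\widehat y$ take values in $\triangle^m$, and let $u$ be the uniform distribution. Suppose that class labels are drawn from $(1-\rho)\widehat y(\theta_0)+\rho u$, with $\rho$ known. A $\delta$-accurate convex loss exists for every $\rho\in[0,1)$ and $\delta>0$ if and only if $\widehat y$ is a cascade.

The proof is in Appendix A.5.

### 3.3 Relation with adaptive measurements

We now fix only the number $k$ of outputs and let the link be designed together with the loss.

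A **decision problem** consists of a distribution $\pi$ of conditional means $\mu$ on the unit ball $\mathbb B\subset\mathbb R^m$, a finite set $\mathcal T$ of decisions, and a bounded Borel cost $c(\mu,t)$. A **surrogate with $k$ outputs** consists of a compact convex $\Theta\subset\mathbb R^k$, a convex loss continuous in $\theta$, and an arbitrary decoder $\Theta\to\mathcal T$.

Fix a target radius $R\ge1$ and a tolerance $\eta\in(0,1]$. A decision is **possible at** $\mu$ if it is decoded from a minimizer of $\mathbb EL(Y,\cdot)$, for some finitely supported $Y$ with $\|Y\|\le R$ and $\|\mathbb EY-\mu\|<\eta$. The risk of the surrogate is
$$\int\max_{t\text{ possible at }\mu}c(\mu,t)\,d\pi(\mu).$$
Each decision is possible on an open set, so the integrand is measurable. Let $\mathrm{Conv}_k(R,\eta)$ be the infimum of this risk over all surrogates. Let $\mathrm{FY}_k(R,\eta)$ be the infimum over those using a Fenchel-Young loss, with any encoding $T$.

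An **adaptive strategy** observes
$$a_j=\langle u_j(a_1,\dots,a_{j-1}),\mu\rangle,\qquad j=1,\dots,k,$$
and then makes a decision, all maps being Borel. It is **non-adaptive** if the vectors $u_j$ are constant. Let $\mathrm{Ad}_k$ and $\mathrm{NonAd}_k$ be the infima of the expected cost over the two classes.

> **Theorem 2** (Power of convex losses with $k$ outputs). For every decision problem,
> $$\lim_{\eta\to0}\lim_{R\to\infty}\mathrm{Conv}_k(R,\eta)=\mathrm{Ad}_k,\qquad \lim_{\eta\to0}\lim_{R\to\infty}\mathrm{FY}_k(R,\eta)=\mathrm{NonAd}_k .$$
> More precisely:
>
> 1. If $R\ge m\,(10(k+1)/\eta)^{2k+2}$, then $\mathrm{Conv}_k(R,\eta)\ge\mathrm{Ad}_k$ and $\mathrm{FY}_k(R,\eta)\ge\mathrm{NonAd}_k$.
> 2. For every $\varepsilon>0$, there is $\eta>0$ such that, for all $R$, $\mathrm{Conv}_k(R,\eta)\le\mathrm{Ad}_k+\varepsilon$ and $\mathrm{FY}_k(R,\eta)\le\mathrm{NonAd}_k+\varepsilon$.

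The proof is in Appendix A.7. The upper bound uses a cascade of squared losses,
$$L(y,\theta)=\sum_{j=1}^k\lambda^j\big(\theta_j-\langle u_j(\theta_1,\dots,\theta_{j-1}),y\rangle\big)^2,\tag{3}$$
which is convex on bounded sets when the $u_j$ are smooth and $\lambda$ is small. Geometric weights play a similar role in the approximation of Knothe's map by Brenier's [16]. With constant $u_j$, (3) is the label compression method of [20].

**Hierarchical labels.** Index the $m=2^h-1$ coordinates by the inner nodes of a complete binary tree. Let $\mu$ be uniform on the sphere. The task is to find the leaf reached by following the signs of $\mu$, under zero-one cost. Clearly $\mathrm{Ad}_h=0$, whereas
$$\mathrm{NonAd}_k\ge\tfrac12-\tfrac12\sqrt{k/2^{h-1}}.$$
To see this, reveal all coordinates above the last level. The last node $J$ visited is uniform and independent of the direction $\omega$ of the last-level block. The measurements reveal only $P\omega$, for a fixed orthogonal projection $P$ of rank at most $k$. By symmetry, the best guess for the sign of $\omega_J$ is the sign of $(P\omega)_J$. Given $J$, it is right with probability
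$$\tfrac12+\tfrac1\pi\arcsin\|Pe_J\|\le\tfrac12+\tfrac12\|Pe_J\|,$$
and $\mathbb E\|Pe_J\|^2\le k/2^{h-1}$. So convex losses need at most $h$ outputs, while Fenchel-Young losses need $\Omega(2^h)$ to reach error $1/4$.

**Dominant label.** Let $\mu=(e_J+\xi)/2$, with $J$ uniform and $\xi\sim\mathcal N(0,c_0I/m)$ conditioned on $\|\xi\|^2\le4c_0$, for a small constant $c_0$. The task is to find $J$ with probability $1/2$.

By [21, Lemma 3.3], $O(\log\log m)$ adaptive measurements suffice. By [22, Theorem 3.2], without the conditioning, $k$ measurements carry at most $C^k$ bits about $J$, and at most $Ck$ bits if they are non-adaptive. The conditioning event has probability tending to one. Fano's inequality and Theorem 2 now show that convex losses need $\Theta(\log\log m)$ outputs, and Fenchel-Young losses need $\Omega(\log m)$.

### 3.4 Lower bound on convex losses

The lower bound in Theorem 2 comes from the following simulation.

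> **Proposition 4** (Simulation by $k$ measurements). Consider a surrogate with $k$ outputs, and let $R\ge m\,(10(k+1)/\eta)^{2k+2}$. There is a finite decision tree of depth at most $k$, each node of which branches on one linear measurement, with the following property. For every $\mu\in\mathbb B$, it returns an exact minimizer of $\mathbb EL(Y,\cdot)$ for some finitely supported $Y$ with $\|Y\|\le R$ and $\|\mathbb EY-\mu\|<\eta$.

The proof is in Appendix A.6. A single gradient of the risk already costs $k$ measurements, and a first-order method needs many gradients. The proposition uses $k$ measurements in total, however ill-conditioned the loss may be.

## 4 Conclusion

Under noise, convex losses extend Fenchel-Young losses through adaptivity. For a prescribed link, they learn exactly the cascades. For a prescribed number of outputs, they match adaptive linear measurements in the limit of large noise.

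Our constructions can be badly conditioned, and we have not studied their sample complexity. The lower bound in Theorem 2 needs a noise radius exponential in $k$, whereas Theorem 1 holds at every positive variance. We also leave open the classification of links for one-hot labels at a single fixed flip rate.

## A Proofs

### A.1 Lemmas

> **Lemma 1** (Cells). Let $K$ be compact and convex. Let $v$ be continuous on $K$, with values in its direction space, and let $v(\theta)\in\partial\varphi(\theta)$ on $K$. Define
> $$D(\theta,\theta')\coloneqq\varphi(\theta)-\varphi(\theta')-\langle v(\theta'),\theta-\theta'\rangle\ge0.$$
> Then $D$ is continuous, and $D(\theta,\theta')=0$ if and only if $v(\theta)=v(\theta')$. In particular, the level sets of $v$ are compact and convex.

**Proof.** Since $v$ is bounded, $\varphi$ is Lipschitz and $D$ is continuous. Put $w=v(\theta)-v(\theta')$. The identity
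$$D(\theta,\theta')+D(\theta',\theta)=\langle w,\theta-\theta'\rangle$$
gives one implication.

Conversely, suppose that $D(\theta,\theta')=0$. Then $v(\theta')\in\partial\varphi(\theta)$. For $\xi\in K$, apply monotonicity to this subgradient and to $v(\theta+t(\xi-\theta))$. Letting $t\downarrow0$ gives $\langle w,\xi-\theta\rangle\ge0$. Taking $\xi=\theta'$ shows that $\langle w,\theta-\theta'\rangle=0$ and $D(\theta',\theta)=0$. By symmetry, $\langle w,\xi-\theta'\rangle\le0$ for all $\xi\in K$. So $w$ is orthogonal to the direction space, and $w=0$.

The level sets of $v$ are therefore the sets $\{D(\cdot,\theta')\le0\}$, which are compact and convex. ∎

> **Lemma 2** (Mixing). Let $\widehat y\colon K\to\mathbb R^s$ be continuous, with $K$ compact. There is a finite set $F\subset\mathbb Q^s$ that carries an admissible law at every $\theta_0\in K$ and has the following property. For every finitely supported law $\nu$, there is $t\in(0,1)$ such that, for every $\theta_0\in K$, some law $\nu'$ on $F$ makes $t\nu+(1-t)\nu'$ admissible at $\theta_0$. If $\nu$ has mean $\widehat y(\theta_0)$, then $\nu'$ is itself admissible.

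**Proof.** Take a grid $F$ so fine that every point within $\sigma/4$ of $\widehat y(K)$ is a convex combination of grid points within $\sigma/4$ of it. For small $t$, the mean required of $\nu'$ is within $\sigma/4$ of $\widehat y(\theta_0)$, uniformly in $\theta_0$. We can then support $\nu'$ within $\sigma/2$ of $\widehat y(\theta_0)$. The mixture has variance at most $\sigma^2/4+O(t)$. ∎

The next lemma is a nonsmooth version of a classical argument [5, 6, 8].

> **Lemma 3** (Exactly consistent losses). Let $K\subset\mathbb R^r$ be compact and convex with $0\in\operatorname{int}K$, and let $\widehat y(K)$ affinely span $\mathbb R^s$. Let $L(y,\cdot)$, for $y\in\mathbb Q^s$, be convex functions on $\operatorname{int}K$ that vanish at $0$ and are not all zero. Suppose that each $\theta_0\in\operatorname{int}K$ minimizes $\mathbb EL(Y,\cdot)$ whenever $Y$ is $\mathbb Q^s$-valued and admissible at $\theta_0$. Then $K$ has a split.

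**Proof.** At almost every $\theta_0$, all the functions $L(y,\cdot)$ are differentiable. Fix such a point, and set $g(y)=\nabla L(y,\theta_0)$ and $\mu=\widehat y(\theta_0)$. The mean of $g$ vanishes under every admissible law on $\mathbb Q^s$. By Lemma 2, it then vanishes under every finitely supported law on $\mathbb Q^s$ with mean $\mu$.

Suppose that $\sum_ia_i(y_i-\mu)=0$, with real coefficients $a_i$. After enlarging the family of points, there is a law $b$ with mean $\mu$ and all $b_i>0$. For large $n$, $nb+a$ is a positive multiple of a law with mean $\mu$. Hence $\sum_ia_ig(y_i)=0$. It follows that $g(y)=H(\theta_0)(\mu-y)$ for some matrix $H(\theta_0)$.

Set $\varphi=L(0,\cdot)$ and $\psi_i=L(0,\cdot)-L(e_i,\cdot)$. The function $L(y,\cdot)-\varphi+\langle y,\psi\rangle$ is locally Lipschitz, vanishes at $0$, and has zero gradient almost everywhere. So it is zero. Taking $y=\pm ne_i$, dividing by $n$ and letting $n\to\infty$ shows that both $\psi_i$ and $-\psi_i$ are convex.

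Thus $\psi$ is linear, $H$ is a constant matrix $M$, and $\nabla\varphi=M\widehat y$ almost everywhere. By continuity, $\varphi$ extends to $K$ with $M\widehat y\in\partial\varphi$ everywhere. If $M$ were zero, then $L$ would be zero. So $M\ne0$, and $M\widehat y$ is not constant because $\widehat y(K)$ affinely spans $\mathbb R^s$. ∎

For the last lemma, consider a surrogate with $k$ outputs. Let $y_0,\dots,y_m$ be the vertices of a centered regular simplex of circumradius $R$. Its inradius is $r=R/m$, and we assume $r>2$. Let $q_i(\mu)$ be the barycentric coordinates of $\mu$. They are affine in $\mu$, so we can write
$$f(\mu,\theta)\coloneqq\sum_iq_i(\mu)L(y_i,\theta)=\varphi(\theta)-\langle\mu,\psi(\theta)\rangle,\qquad G(\mu)\coloneqq-\min_{\theta\in\Theta}f(\mu,\theta).$$
The function $G$ is finite and convex on $\mathbb R^m$. For $\|\mu\|\le r$, $f(\mu,\cdot)$ is the risk of a target with mean $\mu$ and norm at most $R$.

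> **Lemma 4** (Flat directions). Let $\|\mu\|\le2$ and $z\in\partial G(\mu)$. Then $z=\psi(\theta)$ for some minimizer $\theta$ of $f(\mu,\cdot)$. Moreover, there is a subspace $V$ of codimension at most $k$ such that
> $$|\langle z'-z,w\rangle|\le\frac4{r-2}\,\|z'-z\|\,\|w\|$$
> whenever $w\in V$, $\|\mu'\|\le2$ and $z'\in\partial G(\mu')$.

**Proof.** Let $S$ be the set of minimizers. All $q_i(\mu)$ are positive, so each $L(y_i,\cdot)$ is affine on $S$, and hence so is $\psi$. Danskin's theorem gives $\partial G(\mu)=\operatorname{conv}\psi(S)=\psi(S)$.

The functions $L(y_i,\cdot)$ have the same domain $\Theta$. The sum rule [4, Theorem 23.8] therefore gives subgradients $g_i\in\mathbb R^k$ at $\theta$ with $\sum_iq_i(\mu)g_i=0$. Let
$$V=\Big\{w:\sum_iq_i(\mu+w)g_i=0\Big\}.$$
For $w\in V$ with $\|w\|\le r-2$, the weights $q_i(\mu+w)$ are nonnegative. So $\theta$ minimizes $f(\mu+w,\cdot)$, and $z\in\partial G(\mu+w)$. Monotonicity of $\partial G$ now yields
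$$\langle z'-z,w\rangle\le\langle z'-z,\mu'-\mu\rangle\le4\|z'-z\|.$$
Applying this to $\pm w$ with $\|w\|=r-2$ gives the claim. ∎

### A.2 Proof of Theorem 1 (learnable links)

Taking expectations in (1) gives 2 ⇒ 1. For injective links, 2 ⇒ 5 because $\widehat y^{-1}$ is uniformly continuous.

On each cell of a split of $K$, a linear function that is not constant on $\widehat y(K)$ becomes constant. The affine dimension of the image of the link therefore drops. Induction on this dimension gives 4 ⇒ 3, with depth at most $m$.

**3 ⇒ 2.** Call a convex loss *regular* if, for some $C$,
$$|L(y,\theta)-L(y',\theta')|\le C\big(\|y-y'\|+(1+\|y\|)\|\theta-\theta'\|\big)$$
on $\mathbb R^m\times\Theta$. We prove the following by induction on the depth: if $\widehat y$ is a cascade on $K$, then for every $\delta>0$ some regular loss satisfies (1) for all $\theta,\theta_0\in K$.

At depth $0$, take $L=0$. Otherwise, let $(M,\varphi)$ be the first split, let $v=M\widehat y$, let $D$ be as in Lemma 1, and let $\varepsilon=\delta/4$.

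For each $a\in v(K)$, induction gives a regular loss that satisfies (1) with slack $\varepsilon$ on the cell $v^{-1}(a)$. It satisfies (1) with slack $2\varepsilon$ near that cell. Indeed, one can move $\theta$ and $\theta_0$ into the cell, translate $Y$ to correct its mean, and use regularity. By compactness, the slack $2\varepsilon$ holds on $v^{-1}(O_a)$ for some open neighborhood $O_a$ of $a$.

Choose a finite subcover $(O_j)$ of $v(K)$, with corresponding losses $L_j$. Take a continuous partition of unity $(\chi_j)$ on $v(K)$, with the support of $\chi_j$ compact in $O_j$.

Let $\bar y$ be the projection of $y$ onto the centered ball of radius $b$. We have $\mathbb E\|Y-\bar Y\|\le\mathbb E\|Y\|^2/b$. For large $b$, the losses $L_j(\bar y,\theta)$ therefore satisfy (1) with slack $3\varepsilon$ on $v^{-1}(O_j)$. They are bounded in absolute value by some $C_0$.

Define $L$ by (2). It is convex and regular. Put
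$$g_y(\theta',\theta)=\sum_j\chi_j(v(\theta'))L_j(\bar y,\theta).$$
For $\theta\in K$, the expression maximized in (2) equals $N\varphi(\theta)-ND(\theta,\theta')+g_y(\theta',\theta)$.

By Lemma 1 and compactness, $\|v(\theta)-v(\theta')\|\to0$ uniformly as $D(\theta,\theta')\to0$. This has two consequences.

- For large $N$, we have $g_y(\theta',\theta_0)-ND(\theta_0,\theta')\le g_y(\theta_0,\theta_0)+\varepsilon$ for all $y$ and all $\theta_0,\theta'\in K$.
- There is $\beta>0$ such that $D(\theta,\theta_0)\le\beta$ and $\chi_j(v(\theta_0))>0$ together imply $v(\theta)\in O_j$.

The first bounds $L(y,\theta_0)$ from above. Since $M\,\mathbb EY=v(\theta_0)$, we obtain for every $\theta'\in K$
$$\mathbb E[L(Y,\theta)-L(Y,\theta_0)]\ge ND(\theta,\theta_0)-ND(\theta,\theta')+\mathbb E\big[g_Y(\theta',\theta)-g_Y(\theta_0,\theta_0)\big]-\varepsilon .$$
If $D(\theta,\theta_0)\le\beta$, take $\theta'=\theta_0$. By the second consequence, the right side is at least $e(\theta,\theta_0)-4\varepsilon$. Otherwise take $\theta'=\theta$. The right side is then at least $N\beta-2C_0-\varepsilon$, which exceeds $\max e$ for large $N$. This proves (1).

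**1 ⇒ 4.** Fix $K$ on which $\widehat y$ is not constant. We restrict scores to the affine hull of $K$ and targets to the affine hull of $\widehat y(K)$, and choose orthonormal coordinates in both. Translating targets only adds a linear term to $\varphi$ in a split. We may thus assume the setting of Lemma 3, with $K$ containing the centered ball of radius $2\rho$ for some $\rho>0$.

Let $C=\max_{\theta\in K}\|\theta\|/\rho$. Every convex function $\ell$ on $K$ with $\ell(0)=0$ satisfies
$$\ell(\theta)\ge-C\max_{\|\xi\|\le\rho}\ell(\xi),\tag{4}$$
because $0$ lies between $\theta$ and $-\rho\theta/\|\theta\|$.

Let $L_n$ be $\delta_n$-accurate, with $\delta_n\downarrow0$. Subtracting a function of $y$, we assume $L_n(y,0)=0$. With $F$ from Lemma 2, set
$$S_n=\max\{L_n(y,\xi):y\in F,\ \|\xi\|\le\rho\}.$$

Choose $\theta_1\in K$ with $\alpha\coloneqq e(0,\theta_1)>0$, and a target $Y_1$ on $F$ that is admissible at $\theta_1$. By (4),
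$$A_n\coloneqq\mathbb E[L_n(Y_1,0)-L_n(Y_1,\theta_1)]\le CS_n.$$
Once $4\delta_n\le\alpha$, accuracy forces $A_n>0$. Hence $S_n>0$, and we rescale so that $S_n=1$.

Now let $\theta_0,\theta\in K$ and let $Y$ be admissible at $\theta_0$. Mix the triples $(\theta_1,0,Y_1)$ and $(\theta_0,\theta,Y)$ with weights $p_n=2\delta_n/\alpha$ and $1-p_n$. The mean error exceeds $\delta_n$, so the mean excess risk is positive. Since $p_n\le1/2$,
$$\mathbb E[L_n(Y,\theta)-L_n(Y,\theta_0)]\ge-2Cp_n.\tag{5}$$

Fix $y\in\mathbb Q^s$, and apply Lemma 2 to the point mass at $y$. Using (5) with $\theta=0$, and (4) for the points of $F$, we get
$$tL_n(y,\theta_0)\le C+2Cp_n\qquad\forall\theta_0\in K.$$
With (4), this shows that $L_n(y,\cdot)$ is bounded on $K$, uniformly in $n$.

By [4, Theorem 10.9] and a diagonal argument, a subsequence converges locally uniformly on $\operatorname{int}K$ for every $y\in\mathbb Q^s$. The limit is not zero because $S_n=1$. By (5), it satisfies the hypotheses of Lemma 3. So $K$ has a split.

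**5 ⇒ 4.** We keep this notation, with $L_n$ now given by condition 5. If $S_n=0$, then by (4) the point $0$ minimizes the risk of $Y_1$ over $K$. This is impossible for large $n$, so we again rescale to $S_n=1$.

Fix $y\in\mathbb Q^s$. For each $\theta_0\in K$, a risk minimizer $\widehat\theta$ for the mixture above has nonpositive risk, so $tL_n(y,\widehat\theta)\le C$. These minimizers are $\delta_n$-dense in $K$. Their closed convex hull therefore contains any given compact subset of $\operatorname{int}K$ for large $n$.

This bounds $L_n(y,\cdot)$ locally, and we extract a nonzero limit as before. The minimizers converge to $\theta_0$, so each $\theta_0\in\operatorname{int}K$ minimizes the corresponding limiting risks. Lemma 3 applies. ∎

### A.3 Proof of Proposition 1 (symmetric links)

Constant links satisfy both conditions, so assume that $\widehat y$ is not constant. If $\widehat y\in\partial\varphi$, then $(P_\Theta,\varphi)$ is a split. The link is constant on its cells, since $P_\Theta$ is injective on $\triangle^k$.

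Conversely, let $(M,\varphi)$ be a split of $\Theta$. For a permutation matrix $Q$, the function $\varphi(Q\,\cdot)$ has subgradient $Q^\top MQ\,\widehat y$. The average of $Q^\top MQ$ over all $Q$ has the form $aI+b\mathbf 1\mathbf 1^\top$. So the averaged function $\bar\varphi$ has subgradient $a\widehat y+b\mathbf 1$. Since $\varphi$ is not affine, neither is $\bar\varphi$, and hence $a\ne0$.

If $a<0$, then $-\widehat y$ is monotone. Comparing $\theta$ with the vector obtained by swapping coordinates $i$ and $j$ gives $(\theta_i-\theta_j)(\widehat y_i-\widehat y_j)\le0$. Order preservation and continuity then make $\widehat y$ constant, a contradiction. So $a>0$, and $\widehat y$ is a subgradient of $(\bar\varphi-b\langle\mathbf 1,\cdot\rangle)/a$. ∎

### A.4 Proof of Proposition 2 (equilibrium links)

**Necessity.** Fix a component $S$. Let $K$ consist of the scores whose coordinates outside $S$ equal a fixed small negative number, and whose coordinates in $S$ lie in a much smaller centered ball. On $K$, the units outside $S$ are inactive. We may therefore replace $A$ by $A_{SS}$.

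Let $(M,\varphi)$ be a split of $K$. On any open set where the link has a constant Jacobian $J$, the matrix $MJ$ is symmetric and positive semidefinite.

On the nonempty open cone where only unit $i$ is active, $J=e_ie_i^\top/(1-A_{ii})$. Hence $Me_i=d_ie_i$ with $d_i\ge0$. On the open cone where all units are active, $J=(I-A)^{-1}$. Symmetry of $MJ$ then gives $d_iA_{ij}=d_jA_{ji}$. Some $d_i$ is positive because $M\neq0$, and strong connectivity makes all of them positive.

**Sufficiency.** Order the components so that each receives input only from itself and from earlier ones. Given $K$ on which $\widehat y$ is not constant, let $S$ be the first component for which $\widehat y_S$ varies on $K$. Its input $b$ from earlier components is constant on $K$.

Let $D=\operatorname{diag}(d_i)_{i\in S}$. The matrix $D^{1/2}(I-A_{SS})D^{-1/2}$ is symmetric, and its eigenvalues have positive real parts. So $D(I-A_{SS})$ is symmetric positive definite. The function
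$$\varphi(\theta)=\max_{y\ge0}\ \langle Dy,\theta_S+b\rangle-\tfrac12\langle y,D(I-A_{SS})y\rangle$$
is convex and continuously differentiable on $\mathbb R^k$. By the optimality conditions, its gradient at points of $K$ is $D\widehat y_S$, padded with zeros.

If $P_K\nabla\varphi$ were constant on $K$, the Bregman divergence of $\varphi$ would vanish on $K\times K$. Lemma 1, applied on $\Theta$, would then make $\widehat y_S$ constant on $K$. So $P_K\nabla\varphi$ is not constant, and $K$ has a split.

**Size of the bias.** Suppose that the link is not learnable. Then there is $c>0$ such that no convex loss is $c$-accurate at noise level $1$. The link is positively homogeneous. If $L$ were $c\sigma^2$-accurate at level $\sigma\le1$, then $L(\sigma y,\sigma\theta)$ would be $c$-accurate at level $1$. ∎

### A.5 Proof of Proposition 3 (label noise)

As in the usual noise correction [19], encode class $i$ by $(e_i-\rho u)/(1-\rho)$. This target has mean $\widehat y(\theta_0)$ and bounded variance, so condition 2 of Theorem 1 gives sufficiency.

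Conversely, take accurate losses with $\rho_n\to1$ and $\delta_n\to0$. Extend each one affinely in $y$ to the simplex spanned by the encoded classes. The extension is convex in $\theta$, and its risk depends only on the mean of the target. It is therefore $\delta_n$-accurate for all admissible targets in that simplex.

These simplices exhaust the affine hull of $\triangle^m$. The proof of 1 ⇒ 4 needs each finite set of targets only for large $n$, so it applies unchanged. ∎

### A.6 Proof of Proposition 4 (simulation)

We use the notation of Lemma 4, and set
$$\gamma=\frac{\eta}{2k+2},\qquad\Lambda=\frac5\gamma,\qquad\tau=\frac1{(k+1)\Lambda^{k+1}}.$$
The hypothesis reads $r\ge\Lambda^{2k+2}$. Since $\Lambda\ge10(k+1)$, it implies $r-2\ge6(k+1)\Lambda^{2k+1}$. All points at which we evaluate $G$ below have norm at most $2$.

**Nodes.** A node at depth $j$ carries three objects:

- the nonempty set $P_j\subseteq\mathbb B$ of inputs that reach it;
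- a point $x_j\in P_j$;
- a pair $(\mu_j,z_j)$ with $z_j\in\partial G(\mu_j)$ and $\|\mu_j-x_j\|\le2j\gamma$.

At the root, $P_0=\mathbb B$ and $x_0=\mu_0=0$. Define
$$B_j(\mu)=G(\mu)-G(\mu_j)-\langle z_j,\mu-\mu_j\rangle\ge0,\qquad \Delta_j=\max_{x\in\overline{P_j}}\ \min_{\|\mu-x\|\le(2j+1)\gamma}B_j(\mu).$$

**Leaves.** If $\Delta_j=0$, return a minimizer $\theta$ of $f(\mu_j,\cdot)$ with $\psi(\theta)=z_j$, which exists by Lemma 4. Every $x\in P_j$ is at distance less than $\eta$ from some $\mu$ with $B_j(\mu)=0$. This equality says that $\theta$ minimizes $f(\mu,\cdot)$, as required.

**Measurements.** If $\Delta_j>0$, let $x_j^*$ and $\mu_j^*$ attain the maximum and the minimum in its definition. There is $s_j\in\partial B_j(\mu_j^*)$ such that $-s_j$ is normal to the ball at $\mu_j^*$. The subgradient inequality gives
$$\Delta_j\le\langle s_j,\mu_j^*-\mu_j\rangle\le4\|s_j\|.\tag{6}$$
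In particular $s_j\ne0$. With $u_j=s_j/\|s_j\|$, we have $\mu_j^*=x_j^*-(2j+1)\gamma u_j$. Put $w_j=x_j^*-x_j$. The inner product in (6) is positive and $\|\mu_j-x_j\|\le2j\gamma$, so
$$\langle u_j,w_j\rangle\ge\gamma,\qquad\|w_j\|\le2.\tag{7}$$
If $j<k$, the node measures $\langle u_j,\cdot\rangle$ and branches on a finite partition of $[-1,1]$ into intervals of length at most $\tau$.

**Children.** For each nonempty child $P_{j+1}$, pick $x_{j+1}\in P_{j+1}$. Let $\mu_{j+1}$ minimize $B_j$ on the ball of radius $(2j+2)\gamma$ around $x_{j+1}$. Choose $s\in\partial B_j(\mu_{j+1})$ with $-s$ normal to that ball, and set $z_{j+1}=z_j+s$.

On the concentric ball of radius $(2j+1)\gamma$, we have $B_j(\mu)\ge\langle s,\mu-\mu_{j+1}\rangle\ge\gamma\|s\|$. Hence $\gamma\|s\|\le\Delta_j$. Moreover,
$$B_{j+1}(\mu)=B_j(\mu)-B_j(\mu_{j+1})-\langle s,\mu-\mu_{j+1}\rangle\le B_j(\mu)+4\|s\|.$$
The set of inputs has shrunk and the radius has grown, so
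$$\|z_{j+1}-z_j\|\le\Delta_j/\gamma,\qquad\Delta_{j+1}\le(1+4/\gamma)\Delta_j\le\Lambda\Delta_j.\tag{8}$$

**Termination.** We show that $\Delta_k=0$ at every node of depth $k$. Suppose not. The path to that node then defines $u_j$ and $w_j$ for all $j=0,\dots,k$. By (8) and (6),
$$\|z_k-z_j\|\le\frac{\Delta_j\Lambda^k}{\gamma(\Lambda-1)}\le\Lambda^k\|s_j\|.$$

Let $V$ be the subspace of Lemma 4 for $(\mu_k,z_k)$. Apply that lemma with $z'=z_j$ and with $z'=z_j+s_j\in\partial G(\mu_j^*)$. The triangle inequality gives
$$|\langle u_j,w\rangle|\le\frac{12\Lambda^k}{r-2}\|w\|\qquad\forall w\in V.\tag{9}$$

Since $V$ has codimension at most $k$, some combination $w=\sum_{j=0}^ka_jw_j$ with $\max_j|a_j|=1$ lies in $V$. It satisfies $\|w\|\le2(k+1)$.

For $i<j$, both $x_j$ and $x_j^*$ lie in a slab of width $\tau$ in the direction $u_i$. Hence $|\langle u_i,w_j\rangle|\le\tau$. Expanding $\langle u_i,w\rangle$ and using (7) and (9), we get
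$$\gamma|a_i|\le\kappa+2\sum_{j<i}|a_j|,\qquad\kappa\coloneqq\frac{24(k+1)\Lambda^k}{r-2}+k\tau<\frac5{\Lambda^{k+1}}.$$
By induction on $i$,
$$|a_i|\le\frac\kappa\gamma\Big(1+\frac2\gamma\Big)^i\le\frac{\kappa\Lambda^{k+1}}5<1.$$
This contradicts $\max_j|a_j|=1$. ∎

### A.7 Proof of Theorem 2 (power of convex losses)

**Lower bounds.** Compose the tree of Proposition 4 with the decoder. This is an adaptive strategy whose decision at every $\mu$ is possible at $\mu$. Hence $\mathrm{Conv}_k\ge\mathrm{Ad}_k$.

For a Fenchel-Young loss, the minimizers of $f(\mu,\cdot)$ depend only on $\sum_iq_i(\mu)T(y_i)\in\mathbb R^k$. They therefore depend only on the projection of $\mu$ onto a fixed subspace of dimension at most $k$. Measure that projection and round it to a finite grid, with error less than $\eta$. Decode one fixed minimizer for each grid point. The resulting decision is possible at $\mu$, so $\mathrm{FY}_k\ge\mathrm{NonAd}_k$.

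**Making a strategy stable.** Take an adaptive strategy, normalized so that $\|u_j\|\le1$. Let $a(\mu)\in[-1,1]^k$ be its vector of answers. By Lusin's theorem, there is a compact set $Z$, containing $a(\mu)$ with probability arbitrarily close to one, such that the decision is continuous on $Z$ and each $u_j$ is continuous on the corresponding projection of $Z$.

Extend the $u_j$ from these projections to continuous maps into $\mathbb B$. This leaves the answers unchanged when $a(\mu)\in Z$. Take $\Theta=[-2,2]^k$, and decode $\theta$ by the decision at a nearest point of $Z$.

Distinct decisions occupy disjoint compact subsets of $Z$. By uniform continuity and induction on $j$, there is therefore $\eta\in(0,1]$ with the following property. If $a(\mu)\in Z$ and $\theta\in\Theta$ satisfies
$$|\theta_j-\langle u_j(\theta_{<j}),\mu\rangle|\le3\eta\qquad\forall j,\tag{10}$$
then $\theta$ decodes to the strategy's decision at $\mu$.

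Choose smooth maps $\tilde u_j$ into $\mathbb B$ that are within $\eta$ of $u_j$ on $[-2,2]^{j-1}$, and use them in (3). Only targets with $\|y\|\le R$ matter, so we clip the others. Below, $C$ denotes constants that depend on $R$ and on the $\tilde u_j$, but not on $\lambda\in(0,1/2]$.

**Convexity.** Let $r_j=\theta_j-\langle\tilde u_j(\theta_{<j}),y\rangle$, and let $J$ be the Jacobian of $(r_j)_j$ in $\theta$. It is lower triangular, with unit diagonal and bounded entries. The Hessian of $r_j$ involves only the coordinates before $j$. Thus, for every direction $h$,
$$|r_j\,h^\top\nabla^2r_j\,h|\le C\sum_{i<j}(Jh)_i^2 .$$
It follows that
$$\tfrac12h^\top\nabla^2_\theta L\,h\ge\sum_i\lambda^i(Jh)_i^2\Big(1-C\sum_{j>i}\lambda^{j-i}\Big),$$
which is nonnegative for small $\lambda$.

**Minimizers.** Let $\theta$ minimize the risk of a target $Y$ with $\|Y\|\le R$ and $\|\mathbb EY-\mu\|<\eta$. Put $b_j=\langle\tilde u_j(\theta_{<j}),\mathbb EY\rangle\in[-2,2]$. The $j$-th partial derivative of the risk differs from $2\lambda^j(\theta_j-b_j)$ by at most $C\lambda^{j+1}$. Moving $\theta_j$ toward $b_j$ is feasible, so $|\theta_j-b_j|\le C\lambda$.

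Taking $C\lambda\le\eta$ gives (10). Whenever $a(\mu)\in Z$, the only possible decision is therefore that of the strategy. Since the cost is bounded, a nearly optimal strategy gives $\mathrm{Conv}_k\le\mathrm{Ad}_k+\varepsilon$. The tolerance $\eta$ was chosen independently of $R$.

For a non-adaptive strategy, the $u_j$ can be kept constant. Then (3) is a Fenchel-Young loss with a linear encoding, which gives $\mathrm{FY}_k\le\mathrm{NonAd}_k+\varepsilon$. Finally, both risks are nondecreasing in $R$ and in $\eta$, so the iterated limits exist and have the stated values. ∎
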